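# Strategic classification with heterogeneous users: damped cycles and a critical re-training rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions re-train classifiers and users adapt to them. In evolutionary models with finitely many user types, the two sides can chase each other forever. Does this persist when adaptation costs vary continuously across people? We consider finitely many classifiers and user actions, smoothly distributed costs, and generic payoffs. We assume either that there are two classifiers, or that a user's value to the institution is the same for all actions on which classifiers disagree. The second case covers pure gaming and algorithmic recourse.

We prove that the replicator dynamics then converges to a Nash equilibrium, at all adaptation speeds, from every interior initial state that does not depend on individual costs. The current state converges, and not only its time average, even when the equilibrium is mixed. From almost every such start, a mixed limit is approached at rate $t^{-1/4}$, and this exponent is exact.

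When updates take place in rounds, by multiplicative weights with constant re-training rate $r$, a threshold appears. An equilibrium with two coexisting classifiers and restoring strength $\mu>0$ attracts an open set of initial states if $r\mu<1/2$, and a null set if $r\mu>1/2$. For any number of classifiers, all trajectories converge below an explicit rate, whose constant is optimal. These thresholds do not depend on how fast users adapt.

## Significance Statement

Lenient institutions invite gaming, gaming provokes strictness, and strictness rewards honest improvement, after which leniency pays again. We show, for a broad class of classification games, that differences between individuals end this cycle without any change to the learning rules. The damping is weak enough for re-training in batches to cancel it. When two classifiers coexist, we identify the exact re-training rate at which this happens.

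## 1 Introduction

People who are scored by an algorithm have reasons to adapt to it, honestly or otherwise [2]. Institutions respond, and qualified applicants may bear the cost [3]. Couto, Barsotti and Santos [1] model this feedback by replicator dynamics, with two classifiers and two kinds of users. They find that algorithmic recourse can generate permanent cycles, and they observe numerically that faster re-training can hurt institutions. They also point out a limitation of their model: real users lie at different distances from the decision boundary, so their costs of adaptation differ. What happens in the long run once those differences are included?

Existing theory gives little reason to expect convergence, because the interaction between an institution and a user who fakes is of zero-sum type. In finite asymmetric games, the replicator dynamics preserves a volume, so interior equilibria cannot be asymptotically stable [4]. In zero-sum games with an interior equilibrium it is recurrent [5], and its discrete counterpart, multiplicative weights, moves away from equilibrium at every constant step size [6, 7]. Convergence can be restored by changing the learning rule, for example through optimism [8, 9]. For finite signaling games, Sahitaj et al. [10] prove local convergence at strict equilibria and report that convergence to non-strict ones is fragile.

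Work on re-training has other restrictions. The convergence theorem of Perdomo et al. [11] requires strongly convex losses and a weakly responsive population. Farina and Perdomo [12] remove these requirements, but their guarantee concerns a mixture of all past models. Saig and Rosenfeld [13] study selection among users who benefit from accurate predictions.

The idea that private payoff differences smooth aggregate behaviour goes back to Harsanyi [14]. It underlies convergence results for stochastic fictitious play [15, 16] and Bayesian best-response dynamics [17]. Noisy responses play a similar role in strategic classification [19]. Zusai [18] treats general dynamics with a continuum of types and proves stability in potential games. The games considered here are in general not potential games, and the institutions have neither private shocks nor noise.

We keep the learning rule of [1] and give the users smoothly distributed costs. Under the genericity and structural assumptions of Section 2, we obtain two main results.

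- In continuous time, every trajectory converges to an equilibrium. Oscillations around a mixed limit typically decay with the exact exponent $1/4$ (Theorem 1).
- In discrete time, every trajectory converges below an explicit re-training rate. At a stable equilibrium with two coexisting classifiers, the exponent becomes $1/4-r\mu/2$, and convergence is lost when this number turns negative (Theorem 2).

To our knowledge, neither effect has been established before for these unmodified dynamics.

The proofs draw on several earlier ideas. Hofbauer, Sorin and Viossat [24] express replicator play as a logit response to the time-averaged history. Averaging this response over costs gives a perturbed form of accelerated mirror descent [20, 21], with an objective that need not be concave. Wang and Abernethy [22] previously linked acceleration to learning in games. For Euclidean quadratics, the counterpart of our exponent $1/4$ appears in the Bessel solutions of [20]. Our energy functions use cross terms as in [20, 23], and our instability argument uses volume expansion as in [7].

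Section 2 defines the model, Section 3 presents the results, and Section 4 discusses their limits. The main proofs are in the appendices.

## 2 Model

### 2.1 The general game

Each institution deploys one of $n$ classifiers. Their frequencies form a vector $x$ in the simplex $\Delta$.

Users belong to finitely many groups $u$, with population shares $p_u$. A user in group $u$ chooses an action $a$ from a finite set $A_u$, such as not adapting, faking or improving. Classifier $i$ accepts this user with probability $\alpha_{ua,i}$. Acceptance is worth $b_u>0$ to the user and $v_{ua}\in\mathbb R$ to the institution. Each user has a permanent cost vector $c=(c_a)_{a\in A_u}$, with distribution $\nu_u$.

Let $y_{ua}(c)$ be the frequency of action $a$ among users of group $u$ with costs $c$. The payoff of that action, and the vector of payoffs of the classifiers, are

$$
\pi_{ua}(c)=b_u\,\alpha_{ua}\cdot x-c_a,\qquad
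f=\kappa+\sum_{u,a}p_u v_{ua}\,\alpha_{ua}\int y_{ua}(c)\,\nu_u(dc). \tag{1}
$$

The vector $\kappa\in\mathbb R^n$ collects payoffs that do not depend on strategic behaviour, such as running costs and returns from non-strategic applicants.

### 2.2 Assumptions and equilibria

Call an action *contested* if its acceptance probability is not the same for all classifiers. We make two structural assumptions.

**(H) Heterogeneity.** In each group, the vector of cost differences $(c_a-c_{a_0})_{a\ne a_0}$, relative to a reference action $a_0$, has a $C^2$ density whose derivatives up to order two are integrable.

**(V) Values.** Either $n=2$, or within each group $u$ all contested actions have the same value $v_u$.

The spread of costs in (H) may be arbitrarily small. All three scenarios of [1] satisfy (V), since they have two classifiers. With any number of classifiers, (V) holds when actions leave the user's true quality unchanged, as in [2]. It also holds when users can additionally improve in a way that every institution accepts, which is how [1] models recourse.

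Under (H), almost every user has a unique best response to $x$. Let $G(x)$ be the value of $f$ when users play these responses. Under (V), there is a function $w$ on the affine hull of $\Delta$ such that

$$
Dw(x)\,\xi=G(x)\cdot\xi\quad\text{whenever }\textstyle\sum_i\xi_i=0. \tag{2}
$$

For $n=2$, it is a primitive of $G_1-G_2$. In the other case,

$$
w(x)=\kappa\cdot x+\sum_u\frac{p_uv_u}{b_u}\int\Big[\max_a\,(b_u\alpha_{ua}\cdot x-c_a)-\max_a\,(-c_a)\Big]\nu_u(dc). \tag{3}
$$

To check (2), differentiate under the integral and note that $\alpha_{ua}\cdot\xi=0$ for uncontested actions.

A point $x^*\in\Delta$ with support $S$ is a *rest point* if $G_i(x^*)$ is the same for all $i\in S$. It is a (Nash) *equilibrium* if, in addition, no other classifier earns more. It is *mixed* if $m:=|S|-1\ge1$.

Let $T$ be the $m$-dimensional space of vectors supported on $S$ whose entries sum to zero, and let $\Pi$ be the orthogonal projection onto $T$. Define

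$$
H=-\Pi\,DG(x^*)\big|_T,\qquad C=\operatorname{diag}(x^*)-x^*x^{*\top}.
$$

**(R) Regularity.** At every rest point, $H$ is invertible and $G_j(x^*)\neq G_i(x^*)$ for $i\in S$, $j\notin S$.

Given (H), condition (R) holds for almost every $\kappa$ (Lemma 2).

Under (V), $H$ is symmetric. Since $C$ is positive definite on $T$, the map $CH$ on $T$ has real eigenvalues, with the same signs as those of $H$. At a mixed equilibrium, we write $\mu_{\max}$ for the largest of them and $\bar\mu$ for their mean. We also set

$$
\Gamma=\max\{\xi\cdot H\xi:\ \xi\in T,\ \|\xi\|_1\le1\}.
$$

We write $H\succ0$ when $H$ is positive definite, which is vacuous if $m=0$. By the second-order conditions, a regular equilibrium has $H\succ0$ exactly when it is a strict local maximum of $w$ on $\Delta$.

### 2.3 Evolutionary dynamics

Institutions adapt at rate $r>0$ and group $u$ at rate $s_u>0$. The replicator dynamics is

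$$
\dot x_i=r\,x_i\,(f_i-x\cdot f),\qquad
\dot y_{ua}(c)=s_u\,y_{ua}(c)\,\big(\pi_{ua}(c)-y_u(c)\cdot\pi_u(c)\big). \tag{C}
$$

Users may be imitating peers with the same costs, or learning individually by exponential weights. When everyone updates simultaneously in rounds, the corresponding rule is

$$
x_i(t+1)\propto x_i(t)\,e^{r f_i(t)},\qquad
y_{ua}(t+1,c)\propto y_{ua}(t,c)\,e^{s_u\pi_{ua}(t,c)}. \tag{D}
$$

In (D), $r$ measures how strongly institutions respond to one round of data.

Throughout, an *initial state* consists of an interior $x(0)$ and, for each group, an interior mixed action $y_u^0$ shared by all its members. "Almost every" and "null" refer to Lebesgue measure on these vectors. The *basin* of $x^*$ is the set of initial states for which $x(t)\to x^*$. We write $q(t)$ for the time average of $x$, taken over $[0,t]$ in (C) and over rounds $0,\dots,t-1$ in (D).

## 3 Results and discussion

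### 3.1 Heterogeneity ends the cycles

**Theorem 1.** *Assume (H), (V) and (R), and consider (C) with arbitrary rates.*

*(a) From every initial state, $x(t)$ converges to an equilibrium $x^*$. The strategy of almost every user converges to that user's best response to $x^*$.*

*(b) For almost every initial state, $x^*$ is a strict local maximum of $w$.*

*(c) If $x^*$ is pure, $x(t)$ converges exponentially fast. If $x^*$ is a mixed strict local maximum, then*

$$|x(t)-x^*|=O(t^{-1/4}).$$

*In this case, for almost every state in the basin, $|x(t)-x^*|$ is not $O(t^{-\beta})$ for any $\beta>1/4$.*

The intuition is that users respond to accumulated payoffs. By time $t$, only those within $O(1/t)$ of indifference are still changing their behaviour. If costs are identical, a whole group can remain in this band forever. Under (H), the responsive share shrinks like $1/t$. Along an eigendirection of $CH$ with eigenvalue $\mu$, the accumulated deviation $\xi=\int(x-x^*)$ then behaves like a weakening spring, $\ddot\xi\approx-r\mu\,\xi/t$, whose velocity has amplitude $t^{-1/4}$. The proof must also handle large oscillations, several interacting directions, and saddles of $w$.

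Part (b) identifies what re-training optimizes. In case (3), apart from the term $\kappa\cdot x$, the function $w$ is the weighted welfare of groups with $v_u>0$ minus that of groups with $v_u<0$. Each institution follows only its own payoff, yet collectively they reach a local maximum of this welfare gap.

### 3.2 Contested improvement

Heterogeneity alone does not suffice when institutions disagree about which improvements to accept.

**Proposition 1.** *There is a game with three classifiers that satisfies (H) and (R), but not (V), in which $x(t)$ fails to converge from almost every initial state. This holds for both dynamics and all rates.*

The example is in Appendix D.4.

### 3.3 Algorithmic recourse

Consider the recourse scenario of [1], with $\kappa=0$. Classifier 1 is Medium and classifier 2 is High. Medium accepts everyone. High accepts Good users who adapt and Bad users who improve. Acceptance is worth $b$ to a user. The institution loses $\lambda$ on an accepted faker and gains $\rho$ on any other accepted user. Adapting or improving costs $c_I$ and faking costs $c_F$, where $0<c_F<c_I<b$.

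If $y^*:=\rho p_G/(\lambda p_B)\in(0,1)$, that model has cycles centred at $x_2=(c_I-c_F)/b$, with a fraction $y^*$ of Bad users faking.

Now let the cost differences of Good and Bad users be logistically distributed around $c_I$ and $c_I-c_F$, with scale $\varepsilon$. Writing $\zeta=e^{(bx_2-c_I)/\varepsilon}$, we obtain

$$
G_1-G_2=\lambda p_B\left(\frac{y^*}{1+\zeta}-\frac1{1+\zeta e^{c_F/\varepsilon}}\right). \tag{4}
$$

For small $\varepsilon$, this expression has a single zero, which is simple, at

$$
bx_2^*=c_I+\varepsilon\log\frac{1-y^*}{y^*e^{c_F/\varepsilon}-1}\ \xrightarrow[\varepsilon\to0]{}\ c_I-c_F. \tag{5}
$$

It is negative for smaller $x_2$ and positive for larger $x_2$. Hence (R) holds and $x^*$ is the only equilibrium.

By Theorem 1, every trajectory of (C) converges to $x^*$. The cycles disappear, and so do the end states of [1] in which all Good users pay to adapt. The limiting share of Good users who adapt is $\zeta/(1+\zeta)$ evaluated at $x^*$, which vanishes as $\varepsilon\to0$. Leaving the costly states can take a long time, since it is driven by the few Good users with very high costs.

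### 3.4 Effect of re-training rate

**Theorem 2.** *Assume (H), (V) and (R), and consider (D) with arbitrary rates.*

*(a) From every initial state, $q(t)$ converges to an equilibrium $x^*$, and almost every user converges to their best response to it. If $x^*$ is pure, or if $r\Gamma<1/2$ at $x^*$, then $x(t)\to x^*$. In particular, all trajectories converge if $r\Gamma<1/2$ at each of the finitely many mixed equilibria.*

*(b) The basin of a mixed equilibrium has nonempty interior if $H\succ0$ and $r\mu_{\max}<1/2$. It is null if $H$ is not positive definite, or if $r\bar\mu>1/2$.*

*(c) Let $x^*$ be a mixed equilibrium with $H\succ0$ and $r\mu_{\max}<1/2$. Throughout its basin,*

$$|x(t)-x^*|=O\big(t^{-1/4+r\mu_{\max}/2}\big).$$

*For almost every state in the basin, $|x(t)-x^*|$ is not $O(t^{-\beta})$ for any $\beta>1/4-r\bar\mu/2$.*

Suppose that exactly two classifiers coexist, say $S=\{1,2\}$. Let $\sigma=-d(G_1-G_2)/dx_1$ at $x^*$, with the derivative taken along that edge, and suppose $\sigma>0$. Then $\mu_{\max}=\bar\mu=\mu:=\sigma x_1^*x_2^*$ and $\Gamma=\sigma/4$. The bounds in (b) and (c) meet, giving the critical rate

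$$
\boxed{\,r_c=\frac1{2\,\sigma\,x_1^*x_2^*}\,} \tag{6}
$$

and the exact decay exponent $\tfrac14(1-r/r_c)$ for $r<r_c$.

The threshold arises because each round reacts to the previous one. This lag feeds the oscillation at a relative rate of order $r\mu/t$, which has the same order in $t$ as the damping from heterogeneity.

In the recourse scenario, (4) gives $\sigma\sim b\lambda p_By^*(1-y^*)/\varepsilon$ as $\varepsilon\to0$. The critical rate is therefore asymptotically proportional to the spread of costs. With the parameters of [1], namely $\lambda=b=50$, $\rho=10$, $c_I=5$, $c_F=1$ and $p_G=1/2$, we get $r_c\sim\varepsilon/29.44$. Above $r_c$, from almost every initial state, the users settle down while the institutions never do.

The value of $bx_2^*$ in (5) does not depend on $b$, so we can choose $b$ to make $x^*=(1/2,1/2)$. Then $\Gamma=\mu$, and the dichotomy is global: every trajectory converges if $r<r_c$, and almost none does if $r>r_c$. Thus the constant $1/2$ in Theorem 2(a) is optimal.

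The users' rates $s_u$ appear in none of these thresholds. This effect therefore differs from those in [1] and in Zrnic et al. [25], which concern the relative speed of the two sides.

## 4 Conclusion

Under (H), (V) and (R), the replicator dynamics of strategic classification has no permanent cycles. Re-training in rounds preserves convergence at low rates and can destroy it at high rates.

Our conclusions are asymptotic. They concern infinite populations, finitely many classifiers and actions, and initial behaviour that is independent of costs within each group. We do not treat the critical case $r=r_c$. When three or more classifiers coexist, Theorem 2(b) leaves open the range between $1/(2\mu_{\max})$ and $1/(2\bar\mu)$. It also leaves open whether large oscillations can persist for rates between $1/(2\Gamma)$ and $1/(2\mu_{\max})$.

## Appendix A. Reduction to finitely many variables

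We treat both dynamics together. Put $h=0$ for (C) and $h=1$ for (D). For a function $F$ of time, $F^\bullet$ denotes $\dot F$ in (C) and $F(t+1)-F(t)$ in (D). In (C), summing over time means integrating. The letters $k$ and $K$ denote positive constants that may change from line to line.

Write $\operatorname{sm}(P)_i=e^{P_i}/\sum_je^{P_j}$ and $\alpha_ux=(\alpha_{ua}\cdot x)_a$. Solving the users' equations gives

$$
y_u(t,c)=\operatorname{sm}\big(\log y_u^0+s_ut\,(b_u\alpha_uq(t)-c)\big). \tag{7}
$$

Substituting this into (1) defines maps $G_t$, depending on $y^0$, such that $f(t)=G_t(q(t))$.

**Lemma 1.** *Under (H), the maps $G$, $DG$ and $D^2G$ are bounded and continuous. There is a bounded Lipschitz map $g$ such that, for $t\ge1$,*

$$
G_t=G+g/t+O(t^{-2}),\qquad DG_t=DG+O(t^{-1}).
$$

*These bounds are uniform in the argument and locally uniform in $y^0$.*

*Proof.* Let $Q_{ua}(\psi)$ be the probability under $\nu_u$ that $a$ maximizes $\psi_a-c_a$. As a function of the differences between the entries of $\psi$, it is the convolution of an indicator with the density in (H). It therefore has bounded continuous derivatives up to order two. The map $G$ is an affine combination of the functions $Q_{ua}(b_u\alpha_ux)$.

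If $\chi$ has independent standard Gumbel entries, then $\operatorname{sm}(\psi)_a$ is the probability that $a$ maximizes $\psi_a+\chi_a$. Hence

$$
\int y_{ua}(t,c)\,\nu_u(dc)=\mathbb E\,Q_{ua}\Big(b_u\alpha_uq+\frac{\log y_u^0+\chi}{s_ut}\Big).
$$

Taylor's theorem gives both estimates, since $\chi$ has finite second moments. ∎

**Lemma 2.** *Under (H), condition (R) holds for almost every $\kappa$. It implies that there are finitely many rest points.*

*Proof.* Fix a support $S$. Apply Sard's theorem to $x\mapsto\Pi(G(x)-\kappa)$ on the relative interior of that face. For almost every $(\kappa_i)_{i\in S}$, all rest points with support $S$ have invertible $H$. There are then countably many of them, and they do not depend on $\kappa_j$ for $j\notin S$. Only countably many values of each such $\kappa_j$ create a tie. Fubini's theorem gives the first claim.

Under (R), a rest point close to $x^*$ has support $S$, because there are no ties with outside classifiers. It then equals $x^*$, because $H$ is invertible. The rest points form a compact set, so there are finitely many. ∎

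We will also use the following coordinates. Let $V=\{\xi\in\mathbb R^n:\sum_i\xi_i=0\}$, with orthogonal projection $\Pi_V$. Fix an equilibrium $x^*$ and a reference initial behaviour $\hat y$. For $\xi_0\in V$, let users start from

$$
y^0_u=\operatorname{sm}(\log\hat y_u+s_ub_u\alpha_u\xi_0). \tag{8}
$$

Put $\xi(t)=\xi_0+t(q(t)-x^*)$ and $P(t)=\Pi_V\log x(t)$. By (7), the state $(\xi,P)\in V\times V$ satisfies

$$
\xi^\bullet=\operatorname{sm}(P)-x^*,\qquad P^\bullet=r\,\Pi_Vf,\qquad f=F_t(\xi):=G_t(x^*+\xi/t), \tag{9}
$$

where $G_t$ is now built from $\hat y$. Formula (7) extends $F_t$ continuously to $t=0$ and shows that $F_t$ and $DF_t$ are bounded. Solutions therefore exist for all time and are unique. Every trajectory has this form, with $\hat y=y^0$ and $\xi_0=0$.

## Appendix B. Convergence of time averages

**Lemma 3.** *Assume (H), (V) and (R). In both dynamics, $q(t)$ converges to an equilibrium $x^*$, and $x_j(t)$ decays exponentially for $j\notin S$. Almost every user converges to their best response to $x^*$.*

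*Proof.* Put $\ell=-r^{-1}\log x$. Its entries are nonnegative, and $x\cdot\ell\le r^{-1}\log n$. Define $B=q\cdot\ell/(t+h)\ge0$.

In (C), we have $\dot q=(x-q)/t$ and $\dot\ell_i=x\cdot f-f_i$. Lemma 1 and (2) give

$$
\dot B=-\frac{2B}{t}+\frac{d}{dt}w(q)+O(t^{-2}).
$$

In (D), nonnegativity of the relative entropy of $x(t+1)$ with respect to $x(t)$ gives

$$r^{-1}\log\sum_ix_i(t)e^{rf_i(t)}\le x(t+1)\cdot f(t).$$

Consequently,

$$
q(t+1)\cdot\ell(t+1)\le\frac{t\,q(t)\cdot\ell(t)+r^{-1}\log n}{t+1}+\big(x(t+1)-q(t+1)\big)\cdot f(t).
$$

Since $x(t+1)-q(t+1)=(t+2)\big(q(t+2)-q(t+1)\big)$, dividing by $t+2$ yields

$$
B^\bullet\le-\frac{2B}{t+2}+w(q(t+2))-w(q(t+1))+O(t^{-2}).
$$

As $w$ is bounded on $\Delta$, in both cases $B/t$ is summable and $B^\bullet\le K/t$. If $B(t)\ge\eta$ at a late time, then $B\ge\eta/2$ on $[(1-k)t,t]$ for some $k$ depending on $\eta$. That interval contributes a fixed positive amount to the sum. Hence $B\to0$, that is, $q\cdot\ell=o(t)$.

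Let $x^\circ$ be a limit point of $q$. Suppose that $G_i(x^\circ)>G_j(x^\circ)$ for some $i,j$ in its support. Since $q^\bullet=O(1/t)$, there are $\eta>0$ and arbitrarily late intervals $[t,(1+\eta)t]$ on which $q_i,q_j\ge\eta$ and $f_i-f_j\ge\eta$. On these intervals $\ell_i$ and $\ell_j$ are $o(t)$. But $(\ell_j-\ell_i)^\bullet=f_i-f_j\ge\eta$, which is a contradiction.

Thus every limit point is a rest point. There are finitely many and $q^\bullet\to0$, so $q$ converges to one of them, $x^*$. For $i\in S$ we have $\ell_i=o(t)$, and therefore

$$0\le\ell_j/t\longrightarrow G_i(x^*)-G_j(x^*)\quad\text{for every }j.$$

So $x^*$ is an equilibrium. By (R), the limit is positive for $j\notin S$, which gives the exponential decay. The claim about users follows from (7). ∎

## Appendix C. Decay of the oscillations

Assume (H), (V) and (R). Consider a solution of (9) for which $q(t)$ tends to a mixed equilibrium $x^*$. We do not assume that $x(t)$ is close to $x^*$.

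### C.1 Local coordinates

Let $\theta\in T$ be the projection of the vector with entries $\log(x_i/x_i^*)$ for $i\in S$ and zero elsewhere. Define

$$
\Lambda(\theta)=\log\sum_{i\in S}x_i^*e^{\theta_i}-x^*\cdot\theta,\qquad \varphi(\theta)=\nabla\Lambda(\theta).
$$

Then $x^*+\varphi$ is the distribution $x$ conditioned on $S$. By Lemma 3, $x-x^*=\varphi+O(e^{-kt})$.

The function $\varphi$ and its derivatives are bounded, and $\varphi(\theta)=C\theta+O(|\theta|^2)$. The convex function $\Lambda$ has a nondegenerate minimum at $0$ and grows linearly. Hence

$$
k\min(|\theta|,|\theta|^2)\le\Lambda\le\theta\cdot\varphi\le|\theta||\varphi|\le K\min(|\theta|,|\theta|^2). \tag{10}
$$

Moreover, $\theta\cdot\varphi$ is the sum of the two relative entropies between $x^*+\varphi$ and $x^*$. Pinsker's inequality gives $\theta\cdot\varphi\ge\|\varphi\|_1^2$, so

$$
\varphi\cdot H\varphi\le\Gamma\,\theta\cdot\varphi. \tag{11}
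$$

The vector $\xi^\perp=\xi-\Pi\xi$ has exponentially small increments and is bounded. Set

$$
d=H^{-1}\Pi\big(DG(x^*)\xi^\perp+g(x^*)\big),\qquad z=\frac{\Pi\xi-d}{t},\qquad U(z)=w(x^*)-w(x^*+z).
$$

Then $z\to0$. On $T$, the function $U$ has bounded third derivatives, with $\nabla U(0)=0$ and $D^2U(0)=H$.

Since $\xi/t=z+(d+\xi^\perp)/t$, Lemma 1 gives

$$
\Pi f=-\nabla U(z)+\tfrac1t\,\Pi\big(DG(x^*)(d+\xi^\perp)+g(x^*)\big)+O(|z|/t+t^{-2}).
$$

The middle term vanishes by the choice of $d$. Also $(tz)^\bullet=\varphi+O(e^{-kt})$. Therefore

$$
\theta^\bullet=-r\nabla U(z)+O(|z|/t+t^{-2}),\qquad z^\bullet=\frac{\varphi-z}{t+h}+O(e^{-kt}). \tag{12}
$$

### C.2 The energy identity

We measure the size of the oscillation by $N$, and errors by $R$, where

$$
N=\Lambda(\theta)+t|z|^2,\qquad \omega=|z|+t^{-1/2},\qquad R=\omega N+t^{-3/2}.
$$

Note that $\omega\to0$. Using (10) separately for $|\theta|\le1$ and $|\theta|\ge1$, we find $|\theta||z|=O(\omega N)$ and $|\theta|/t=O(R)$. The same bounds hold with $\varphi$ in place of $\theta$. The quantities $t|z|^3$, $|z|^2$ and $|z|/t$ are also $O(R)$. Every remainder in the following computation is bounded by a multiple of these quantities and $t^{-3/2}$.

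For a fixed linear map $L$ on $T$, the product rule reads

$$(\theta\cdot Lz)^\bullet=\theta^\bullet\cdot Lz+\theta\cdot Lz^\bullet+h\,\theta^\bullet\cdot Lz^\bullet.$$

Together with (12), it gives

$$
t\,(\theta\cdot Lz)^\bullet=\theta\cdot L\varphi-rt\,Hz\cdot Lz+O(R). \tag{13}
$$

Write $\Theta=r^2t\,Hz\cdot D\varphi(\theta)Hz$. We apply the chain rule in (C), and Taylor's formula to second order in (D). Using $U-z\cdot\nabla U=-\frac12z\cdot Hz+O(|z|^3)$, we obtain

$$
\begin{aligned}
t\,\Lambda^\bullet&=-rt\,\varphi\cdot\nabla U+\tfrac h2\Theta+O(R),\\
t\,(rtU)^\bullet&=rt\,\varphi\cdot\nabla U-\tfrac r2\,t\,z\cdot Hz+\tfrac{hr}2\,\varphi\cdot H\varphi+O(R),\\
t\,(r\varphi\cdot Hz)^\bullet&=-\Theta+r\,\varphi\cdot H\varphi+O(R).
\end{aligned} \tag{14}
$$

For parameters $\gamma\in(0,1/2]$ and $\delta\ge0$, define

$$
Z=\Lambda+rtU+\tfrac{hr}2\,\varphi\cdot Hz-\tfrac{1-\gamma}2\,\theta\cdot z+\delta\,\theta\cdot Hz.
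$$

It satisfies

$$
Z=\Lambda+\tfrac r2\,t\,z\cdot Hz+O(\omega N). \tag{15}
$$

When we combine (13)–(15), the terms in $\varphi\cdot\nabla U$, $\Theta$ and $t\,z\cdot Hz$ all cancel. What remains is

$$
tZ^\bullet+\gamma Z=\gamma\Lambda-\tfrac{1-\gamma}2\,\theta\cdot\varphi+hr\,\varphi\cdot H\varphi+\delta\big(\theta\cdot H\varphi-rt|Hz|^2\big)+O(R). \tag{16}
$$

### C.3 Convergence

Consider the condition that, for some fixed $k_0>0$,

$$
hr\,\varphi\cdot H\varphi\le(\tfrac12-k_0)\,\theta\cdot\varphi. \tag{17}
$$

It holds for all $\theta$ in (C). By (11), it holds for all $\theta$ in (D) when $r\Gamma<1/2$. It also holds for small $|\theta|$ when $hr\mu_{\max}<1/2$, because

$$
\theta\cdot\varphi=\theta\cdot C\theta+O(|\theta|^3),\qquad \varphi\cdot H\varphi\le\mu_{\max}\,\theta\cdot C\theta+O(|\theta|^3). \tag{18}
$$

**Lemma 4.** *If (17) holds at all large times, then $x(t)\to x^*$. If also $H\succ0$, then $N=O(t^{-\gamma})$ for some $\gamma>0$.*

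*Proof.* Choose $\gamma,\delta>0$ small. By (10), (17) and the invertibility of $H$, the right side of (16) is at most $-kN+O(R)$. Since $\omega\to0$, for large $t$ we get

$$
tZ^\bullet+\gamma Z\le Kt^{-3/2},\qquad\text{and hence}\qquad Z\le Kt^{-\gamma}. \tag{19}
$$

If $H\succ0$, then (15) shows that $Z$ and $N$ are eventually within constant factors of each other. This proves the lemma in that case.

For general $H$, put $I=\theta\cdot z-\delta\,\theta\cdot Hz$. By (13), (15) and (19),

$$
tI^\bullet=\theta\cdot\varphi+2\Lambda-2Z+\delta\big(rt|Hz|^2-\theta\cdot H\varphi\big)+O(R)\ge kN-Kt^{-\gamma}.
$$

Let $M=\sqrt t\,I$. Since $I=O(\omega N)$, we have

$$
\sqrt t\,M^\bullet\ge kN-Kt^{-\gamma},\qquad |M|\le K\sqrt t\,|\theta||z|\le K(N+N^{3/2}). \tag{20}
$$

Fix $\eta>0$. At large times, (20) gives $M^\bullet\ge k_\eta|M|^{2/3}t^{-1/2}$ whenever $|M|\ge\eta$.

If $M\ge\eta$ at such a time, then $M$ keeps increasing and $(M^{1/3})^\bullet\ge kt^{-1/2}$. It follows that $M\ge kt^{3/2}$ eventually. This is impossible, because $\theta=O(t)$ and $z\to0$ imply $M=o(t^{3/2})$.

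If $M\le-\eta$, then $M$ increases at a non-summable rate. In addition, $M^\bullet\ge-Kt^{-1/2}$ at all large times, so $\liminf M\ge-\eta$. As $\eta$ was arbitrary, $M\to0$.

Summing (20) over $[t,t+\sqrt t]$ now shows that the minimum of $N$ on this interval tends to zero. By (12), the vector $Y=(\theta,\sqrt t\,z)$ satisfies

$$|Y^\bullet|\le Kt^{-1/2}|Y|+Kt^{-2}.$$

Gronwall's inequality, applied backwards from the time of that minimum, gives $Y(t)\to0$. Thus $x(t)\to x^*$. ∎

**Lemma 5.** *Suppose that $H\succ0$, $hr\mu_{\max}<1/2$ and $x(t)\to x^*$. Then $|x(t)-x^*|=O(t^{-1/4+hr\mu_{\max}/2})$.*

*Proof.* Condition (17) holds eventually, so Lemma 4 gives $|\theta|+\omega=O(t^{-k})$.

Now take $\delta=0$ and $\gamma=\frac12-hr\mu_{\max}$. By (18) and $\Lambda=\frac12\theta\cdot C\theta+O(|\theta|^3)$, the right side of (16) is at most

$$
\big(\gamma-\tfrac12+hr\mu_{\max}\big)\,\theta\cdot C\theta+O(|\theta|^3+R).
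$$

The bracket is zero. Since $Z$ is comparable to $N$, we obtain

$$tZ^\bullet\le(-\gamma+Kt^{-k})Z+Kt^{-3/2}.$$

Hence $N=O(t^{-\gamma})$ and $|x-x^*|=O(t^{-\gamma/2})$. ∎

## Appendix D. Basins of attraction

### D.1 Passing from late times to initial states

In (C), the vector field (9) has zero divergence, so its flow consists of volume-preserving diffeomorphisms.

In (D), each step of (9) is continuous and differs from the identity by a bounded map. It is therefore onto, by Brouwer's theorem. It is also real analytic, because $\operatorname{sm}$ has a bounded holomorphic extension to a strip around the real space. Its Jacobian determinant is

$$
J_t=\det\big(\mathrm{Id}_V-r\,D\!\operatorname{sm}(P)\,\Pi_VDF_t(\xi)\big). \tag{21}
$$

This tends to $1$ as $\operatorname{sm}(P)$ approaches a vertex, so it vanishes only on a null set. Consequently, preimages of null sets are null.

For large $t$, each step is also injective. Indeed, two states with the same image satisfy $|\xi-\xi'|\le K|P-P'|\le K^2|\xi-\xi'|/t$.

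Finally, suppose that a Borel set of initial states corresponds, for every $\hat y$, to a null set of pairs $(\xi_0,P(0))$. By Fubini's theorem, for some $\xi_0$ it corresponds to a null set of pairs $(\hat y,P(0))$. For fixed $\xi_0$, the map $\hat y\mapsto y^0$ in (8) is a diffeomorphism, so the original set is null.

To prove that a set of initial states is null, it thus suffices to fix $\hat y$ and cover the corresponding trajectories by countably many families, each of which occupies a null set at some time.

### D.2 Null basins and optimality of the exponents

**Lemma 6.** *Assume (H), but not necessarily (V). If $CH$ has an eigenvalue outside $[0,\infty)$ at an equilibrium $x^*$, then the basin of $x^*$ is null in both dynamics.*

*Proof.* Take two solutions of (9) for which $x$ and $x^*+\xi/t$ stay within $\eta$ of $x^*$ for all $t\ge t_0$. Put $Y=\big((\xi-\xi')/\sqrt t,\ P-P'\big)$.

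On the segment between $P$ and $P'$, the map $\operatorname{sm}$ is a normalized geometric mean of $x$ and $x'$, so it stays within $O(\eta)$ of $x^*$. The mean value theorem and Lemma 1 give

$$
\sqrt t\,Y^\bullet=\mathcal AY+O\big((\eta+t^{-1/2})|Y|\big),\qquad
\mathcal A=\begin{pmatrix}0&C\\ r\,\Pi_VDG(x^*)&0\end{pmatrix}.
$$

On $T\times\{0\}$, the map $\mathcal A^2$ acts as $-rCH$. The spectrum of $\mathcal A$ is symmetric about zero. Hence $\mathcal A$ has an eigenvalue with positive real part.

Split $Y=Y_++Y_0$ along the generalized eigenspaces with positive and nonpositive real parts. Choose inner products on these spaces such that, for some $k>0$,

$$\langle Y_+,\mathcal AY_+\rangle\ge3k|Y_+|^2,\qquad \langle Y_0,\mathcal AY_0\rangle\le k|Y_0|^2.$$

For small $\eta$ and large $t_0$, the quantity $W=|Y_+|^2-|Y_0|^2$ then satisfies $\sqrt t\,W^\bullet\ge4kW$. If $W(t_0)>0$, it grows exponentially in $\sqrt t$, which contradicts $Y=O(t)$.

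Thus any two such solutions satisfy $|Y_+|\le|Y_0|$ at time $t_0$. Their states lie on a Lipschitz graph over a proper subspace, which is a null set. Every trajectory converging to $x^*$ is covered for some integer $t_0$. ∎

**Lemma 7.** *Assume (H), (V) and (R). Let $x^*$ be a mixed equilibrium with $H\succ0$, and let $\beta\ge0$ satisfy $\beta>1/4-hr\bar\mu/2$. The states in the basin for which $|x(t)-x^*|=O(t^{-\beta})$ form a null set.*

*Proof.* We may assume $\beta<1/2$. Along such a trajectory, $\theta$ and $\varphi$ are $O(t^{-\beta})$. For $\tau\in[t,t+\sqrt t]$, the second equation of (12) gives

$$z(\tau)=(1+o(1))\,z(t)+O(t^{-1/2-\beta}).$$

Summing the first equation over this interval yields

$$
r\sqrt t\,Hz(t)=o\big(\sqrt t\,|z(t)|\big)+O(t^{-\beta}).
$$

Hence $z=O(t^{-1/2-\beta})$ and $\Pi\xi=O(t^{1/2-\beta})$.

In particular, $|z|^2=O(1/t)$. Then (12) gives $rHz=-\theta^\bullet+O(1/t)$, so the sum of $z$ up to time $t$ is $O(\log t)$. Since $f=G(x^*)+DG(x^*)z+O(1/t)$, it follows that

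$$P(t)=rt\,\Pi_VG(x^*)+O(\log t).$$

Recall that $\xi^\perp$ is bounded, and that $\Pi P$ differs from $\theta$ by a fixed vector. So there is an integer $t_0$ such that all these bounds hold for $t\ge t_0$, with constants at most $t_0$. They confine $(\xi(t),P(t))$ to a set, depending only on $t_0$ and $t$, of volume

$$O\big(t^{m(1/2-2\beta)}(\log t)^n\big).$$

In (D), since $C$ has image $T$, formula (21) gives

$$J_t=1+\frac{r\operatorname{tr}(CH)+o(1)}{t}=1+\frac{rm\bar\mu+o(1)}{t}$$

along the trajectory. Fix $\eta>0$. Enlarge $t_0$ so that, for $t\ge t_0$, the steps are injective and $J_t\ge1+(rm\bar\mu-\eta)/t$.

Let $\Omega$ be the set of states at time $t_0$ whose future satisfies these conditions. In either dynamics, the change of variables formula gives

$$
\operatorname{vol}(\Omega)\;t^{hrm\bar\mu-\eta}\le K\,t^{m(1/2-2\beta)}(\log t)^n\qquad(t\ge t_0).
$$

By hypothesis, $hr\bar\mu>1/2-2\beta$. For small $\eta$, letting $t\to\infty$ shows that $\Omega$ is null. Taking the union over $t_0$ completes the proof. ∎

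### D.3 Open basins and proofs of the theorems

**Lemma 8.** *Assume (H), (V) and (R). In (D), the basin of a mixed equilibrium with $H\succ0$ and $r\mu_{\max}<1/2$ has nonempty interior.*

*Proof.* Use the coordinates of Appendix C.1. Choose $\eta>0$ so that $N\le\eta$ implies (17). At a large time $t_0$, consider the nonempty open set of states with

$$|\xi|<1,\qquad |\theta|<\eta',\qquad x_j<e^{-t_0}\ \ (j\notin S).$$

On this set, $N(t_0)\le K(\eta'^2+1/t_0)$.

As long as $N\le\eta$ and $|\xi^\perp|\le2$, we have $\xi/t=O(t^{-1/2})$. By (R), every classifier outside $S$ then earns less than every classifier in $S$, by a fixed margin. Hence $x_j(t)\le Ke^{-kt}$ for $j\notin S$, with constants independent of $t_0$ and of the chosen state. For large $t_0$, this keeps $|\xi^\perp|$ below $3/2$.

The estimates (12)–(16) and the first inequality of (19) then also hold with uniform constants. Since $Z$ is comparable to $N$, they give

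$$N(t+1)\le K\big(N(t_0)+t_0^{-3/2}\big)<\eta$$

for small $\eta'$ and large $t_0$. By induction, these bounds hold forever, and (19) gives $x(t)\to x^*$.

The steps are onto, so some pair $(\xi_0,P(0))$ reaches this open set at time $t_0$. The state at that time depends continuously on $(\hat y,P(0))$, and all constants are locally uniform in $\hat y$. By (8), we obtain an open set of initial states. ∎

*Proof of Theorems 1 and 2.* Lemma 3 gives convergence of time averages and of users, and exponential convergence when the limit is pure. For mixed limits, Lemma 4 completes part (a) of both theorems.

If the invertible symmetric map $H$ is not positive definite, then $CH$ has a negative eigenvalue and Lemma 6 applies. There are finitely many equilibria, so this proves Theorem 1(b). Theorem 2(b) follows from the same observation, Lemma 8, and Lemma 7 with $\beta=0$.

In part (c) of both theorems, the upper bound is Lemma 5. The lower bound is Lemma 7, applied to all rational values of $\beta$. ∎

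### D.4 Proof of Proposition 1

Take three equally large groups and three classifiers, indexed modulo 3, with $\kappa=0$ and $b_u=1$. A user in group $u$ has two actions. Improving has value $1$ and is accepted only by classifier $u$. Faking has value $-1$ and is accepted only by classifier $u+1$. The extra cost of improving has the standard logistic distribution function $\Phi$.

The share of group $u$ that improves in response to $x$ is $\Phi(x_u-x_{u+1})$. Up to a term common to all classifiers,

$$G_i(x)=-\tfrac13\,\Phi(x_{i+1}-x_{i+2}).$$

Since $\Phi$ is strictly increasing, the classifiers are ranked exactly as in rock–paper–scissors. The rest points are the centre and the three vertices, and there are no ties at the vertices. The centre is the only equilibrium.

At the centre, $C=\frac13\mathrm{Id}$ on $T$ and $(H\xi)_i=\frac13\Phi'(0)(\xi_{i+1}-\xi_{i+2})$. This map is antisymmetric and invertible on $T$. So (R) holds, and $CH$ has nonzero imaginary eigenvalues. As $H$ is not symmetric, (V) fails. By Lemma 6, the basin of the centre is null.

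Finally, if $x(t)\to x^\circ$, then $\log(x_i/x_j)/(rt)\to G_i(x^\circ)-G_j(x^\circ)$, which forces $x^\circ$ to be an equilibrium. Hence almost no trajectory converges. ∎
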